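# The most localised spatial extremes compatible with a given marginal distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Excursion sets of environmental fields often shrink as the threshold rises, at a rate that Campbell, Di Bernardino and Opitz (2026) summarise by a scaling index $\beta$. We ask how small these sets can be when only the marginal distribution and the spatial resolution of the field are known. A positive field has resolution $b$ if the Hessian of its logarithm is at least $-b^{-2}I$, as holds for any random measure smoothed by a Gaussian kernel of width $b$. We prove a Slepian-type inequality for all stationary planar fields of this kind, with no assumption of Gaussianity, mixing or regular variation. It gives explicit bounds, valid at every threshold, on the law of the extremal range, the tail correlation, the perimeter and the tail of the spatial maximum. For the usual marginal laws, one field of isolated Gaussian cells attains all these bounds at high levels, and it is the least dependent field in the supermodular order. We then determine the scaling indices compatible with a given marginal tail. At finite resolution, an index above $1/2$, as estimated for French radar precipitation, forces the field to be bounded.

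## 1 Introduction

### 1.1 Background on excursion sets and the scaling index

Let $X$ be a stationary random field on $\mathbb R^2$ with continuous paths and marginal distribution function $F$. Write $u_p=F^{-1}(p)$ and $L_p=-\ln(1-p)$. We assume that $F$ is continuous at $u_p$ for all $p$ close to $1$, and consider only such $p$. The size of the excursion set $E_p=\{s:X(s)\ge u_p\}$ is commonly described by the following quantities.

- The **area density** is $C_2^*(E_p)=1-p$. The **half-perimeter density** $C_1^*(E_p)$ is half the mean perimeter per unit area. We use the variational perimeter (Galerne, 2011), which is the boundary length for smooth fields at regular levels.
- The **lower extremal range** (LER) $R^{(p)}$ is the distance from $0$ to the complement of $E_p$, given $0\in E_p$.
- The **tail correlation** is $\chi_p(s)=\mathbb P(s\in E_p\mid 0\in E_p)$.

Following Campbell et al. (2026), $X$ has *scaling index* $\beta$ if, for some $c_X\in(0,\infty)$,
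$$
C_1^*(E_p)/C_2^*(E_p)\sim c_X L_p^{\beta},\qquad p\to1. \tag{1}
$$
Their Assumption $(\mathcal A1)$ asks that the conditional excursion set and its closed complement, magnified by a factor $\sigma(p)$, converge jointly in the Fell topology to a non-degenerate limit. Under further regularity they identify $\sigma(p)$ with the ratio in (1), up to a constant. Every model in their Table 1 has $\beta=0$ or $\beta=1/2$, whereas their estimates for radar precipitation lie between $0.88$ and $1.65$.

### 1.2 Finite resolution as a link between margins and dependence

The sets $E_p$ are unchanged by increasing transformations of $X$, so in general $F$ says nothing about them. A measured field, however, has been blurred on its physical scale. We express this as follows.

> $(\mathcal H1)$ The field $X$ is stationary and positive, and has **resolution** $b>0$: almost surely, $s\mapsto\ln X(s)+\|s\|^2/(2b^2)$ is convex.

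Sums, integrals and suprema of log-convex functions are log-convex when finite. Hence $(\mathcal H1)$ holds for
$$
X(s)=\int_{\mathbb R^2} e^{-\|s-x\|^2/(2b^2)}\,Z(dx),
$$
where $Z$ is any non-zero stationary random measure with finite intensity, however dependent. It also holds for stationary sums and maxima of Gaussian cells of widths at least $b$, such as the model of Smith (1990). It survives accumulation over time, and a power $X^c$ with $c>0$ has resolution $b/\sqrt c$. Fields that may vanish identically are covered by passing to $\max(X,\varepsilon)$.

Our question is: *among all fields with marginal distribution $F$ and resolution $b$, which has the most localised extremes?*

Earlier results on the size of excursions either relate these summaries to one another or evaluate them in specified models. Cotsakis et al. (2024) express the slope at zero of the LER distribution through the perimeter, and bound $\chi_p$ by the perimeter. Gaussian and Gaussian-related fields are treated by Adler and Taylor (2007) and Cheng et al. (2026).

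The closest comparison inequalities also rely on a Gaussian structure. Slepian's (1962) inequality extends to the supermodular order for Gaussian vectors (Müller and Scarsini, 2000) and for Hüsler–Reiss laws (Corradini and Strokorb, 2024). It has analogues on Wiener space (Nourdin et al., 2014) and for the Wills functional (Mourtada, 2023). The convexity in $(\mathcal H1)$ was used for one-point tail bounds by Eldan and Lee (2018). We know of no earlier sharp comparison over a class defined only by stationarity, a marginal law and a curvature bound.

The proof borrows two devices from the solution of the planar Kneser–Poulsen conjecture by Bezdek and Connelly (2002). One is a motion through $\mathbb R^4$, which goes back to Alexander (1985). The other is that differentiating in the level removes two dimensions. Here there is no expanding configuration of discs. Instead, stationarity provides an integration by parts, and convexity determines the sign.

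### 1.3 Structure of the paper

Section 2 states the comparison inequality, its geometric consequences and its sharpness. Section 3 determines the possible scaling indices, and Section 4 discusses precipitation. Section 5 lists open cases. All proofs are in the Supplementary Material that follows it.

## 2 Sharp bounds on extremal dependence at a fixed threshold

### 2.1 The comparison inequality

Write $Y=\ln X$. A function $H:\mathbb R^n\to\mathbb R$ is *supermodular* if $H(z\vee z')+H(z\wedge z')\ge H(z)+H(z')$. For smooth $H$, this means $\partial_i\partial_jH\ge0$ whenever $i\neq j$.

**Definition 1.** A continuous supermodular function $H$ is *admissible* if both of the following hold.

- For some $N$, it depends only on the truncated coordinates $(z_i\wedge N)\vee(-N)$, and $H(-N,\dots,-N)=0$.
- The diagonal derivative $DH(z)=\frac{d}{dt}H(z_1+t,\dots,z_n+t)|_{t=0}$ exists and is continuous.

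**Theorem 1.** *Assume $(\mathcal H1)$. Let $s_1,\dots,s_n\in\mathbb R^2$, let $H$ be admissible, and put*
$$
Q(m)=\frac1{2\pi b^2}\int_{\mathbb R^2}H\Big(m-\frac{\|y-s_1\|^2}{2b^2},\dots,m-\frac{\|y-s_n\|^2}{2b^2}\Big)\,dy .
$$
*Then $Q'$ is bounded and continuous, and*
$$
\mathbb E\,H\big(Y(s_1),\dots,Y(s_n)\big)\ \ge\ \mathbb E\,Q'\big(Y(0)\big). \tag{2}
$$

The left side of (2) involves the joint law of the field. The right side involves only $F$ and $b$.

### 2.2 Consequences for excursion set geometry

Let $\varrho_p$ have the law of
$$
b\sqrt{2\ln\{X(0)/u_p\}}\qquad\text{given }X(0)>u_p .
$$
This is the radius above $u_p$ of a Gaussian cell of width $b$ and peak $X(0)$. Write $B(s,r)$ for the closed disc. For a non-empty compact set $K$, put
$$
\kappa_K(r)=\frac1{2\pi r}\operatorname{per}\Big(\bigcap_{s\in K}B(s,r)\Big)\in[0,1].
$$

**Theorem 2.** *Assume $(\mathcal H1)$.*

*(i) For every non-empty compact $K$, we have $\mathbb P(\min_KX>u_p)\ge(1-p)\,\mathbb E\,\kappa_K(\varrho_p)$. In particular, with $U$ uniform on $(0,1)$ and independent of $\varrho_p$,*
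$$
\mathbb P(R^{(p)}>r)\ \ge\ \mathbb P(U\varrho_p>r),\qquad r>0, \tag{3}
$$
$$
\chi_p(s)\ \ge\ \frac2\pi\,\mathbb E\arccos\Big(\frac{\|s\|}{2\varrho_p}\wedge1\Big),\qquad s\in\mathbb R^2. \tag{4}
$$

*(ii) The perimeter satisfies*
$$
2\,C_1^*(E_p)/C_2^*(E_p)\ \le\ \mathbb E\,\varrho_p^{-1}. \tag{5}
$$
*If both sides are equal and finite, then almost surely every component of $\{X>u_p\}$ is a disc on which $X$ is a single Gaussian cell of width $b$.*

*(iii) If $K$ is compact and convex with area $|K|$, and $F$ has a continuous density $f$ near $u_p$, then*
$$
\mathbb P\big(\max_KX\ge u_p\big)\ \le\ (1-p)\Big\{1+\frac{\operatorname{per}(K)}{2\pi}\,\mathbb E\,\varrho_p^{-1}\Big\}+\frac{|K|}{2\pi b^2}\,u_pf(u_p). \tag{6}
$$

Inequality (6) has the three terms of the Gaussian kinematic formula, but it is an upper bound and holds for every field in the class.

**Remark 1 (fields without finite resolution).** A version of (3) holds for every continuous stationary field. Let $\varrho$ be the supremum of $(\rho^2-\|z\|^2)^{1/2}$ over all open discs, with centre $z$ and radius $\rho$, that contain $0$ and lie in $\{X>u_p\}$. Then
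$$
\mathbb P(R^{(p)}>r)\ge\mathbb E[(1-r/\varrho)_+\mid X(0)>u_p].
$$

### 2.3 The least dependent field

Let $G$ be the distribution function of $Y(0)$, with upper endpoint $t^*\le\infty$, and let $\bar G=1-G$.

> $(\mathcal H2)$ For some $t_1<t^*$, the law $G$ has a continuous non-increasing density $g$ on $[t_1,\infty)$.

**Theorem 3.** *Let $F$ satisfy $(\mathcal H2)$, and let $b>0$ and $\ell\ge0$. There are $t_0<t^*$ and a stationary, isotropic, mixing field $X^\circ$ of resolution $b$ with the following properties.*

*(i) Its marginal distribution function equals $F$ on $[e^{t_0},\infty)$. Above this level, $X^\circ$ consists of disjoint Gaussian cells.*

*(ii) Whenever $u_p>e^{t_0}$, it gives equality in (3) and (5). It also gives equality in the other bounds of Theorem 2 when $\operatorname{diam}K\le\ell$ or $\|s\|\le\ell$, respectively.*

*(iii) Let $X$ be any field with marginal distribution $F$ that satisfies $(\mathcal H1)$. For all sites at mutual distances at most $\ell$, and all bounded continuous supermodular $H$,*
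$$
\mathbb E\,H\big((\ln X(s_i)\vee t_0)_{i\le n}\big)\ \ge\ \mathbb E\,H\big((\ln X^\circ(s_i))_{i\le n}\big).
$$

This answers the question of Section 1.2. Above $e^{t_0}$, the same field has the stochastically smallest LER, the largest perimeter and the weakest joint exceedances.

## 3 The range of the scaling index

### 3.1 Localisation forces light tails

Campbell et al. (2026) estimate $\beta$ either from the perimeter or from a quantile of the LER. The next result covers both, and needs no regularity of the marginal tail beyond continuity.

**Theorem 4.** *Assume $(\mathcal H1)$ and let $\beta>0$. Suppose that, for some $c>0$ and $\alpha\in(0,1)$, one of the following conditions holds for all $p$ close to $1$:*
$$
C_1^*(E_p)/C_2^*(E_p)\ge cL_p^{\beta},\qquad\text{or}\qquad\mathbb P\big(R^{(p)}\le cL_p^{-\beta}\big)\ge\alpha .
$$
*Then, as $p\to1$,*
$$
\ln u_p=\begin{cases}O(L_p^{1-2\beta}),&\beta<1/2,\\ O(\ln L_p),&\beta=1/2,\\ O(1),&\beta>1/2.\end{cases}
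$$
*In particular, $X(0)$ has moments of all orders, and $X$ is bounded if $\beta>1/2$.*

### 3.2 Exact range for a given marginal tail

Under $(\mathcal H2)$, put $\xi(t)=\bar G(t)/g(t)$. The local tail index of $X$ is
$$
\xi_p=\xi(\ln u_p)=\frac{1-p}{u_pf(u_p)}.
$$
We use a condition of von Mises type.

> $(\mathcal H3)$ Assumption $(\mathcal H2)$ holds, and $g(t+x\xi(t))/g(t)\to e^{-x}$ as $t\uparrow t^*$, for every $x\ge0$.

**Corollary 1.** *Assume $(\mathcal H1)$ and $(\mathcal H3)$, and let $\bar\Phi$ be the standard normal survival function. Then, as $p\to1$,*
$$
\limsup\ b\sqrt{\xi_p}\ \frac{C_1^*(E_p)}{C_2^*(E_p)}\le\sqrt{\frac\pi8},\qquad
\liminf\ \chi_p\big(b\sqrt{\xi_p}\,s\big)\ge2\bar\Phi\Big(\frac{\|s\|}2\Big),
$$
$$
\liminf\ \mathbb P\big(R^{(p)}>b\sqrt{\xi_p}\,r\big)\ge e^{-r^2/2}-\sqrt{2\pi}\,r\,\bar\Phi(r).
$$

These constants are those of the Smith model. Thus a heavy tail, $\xi_p\to\xi>0$, forces tail dependence at every lag to be at least as strong as in the Smith model of width $b\sqrt\xi$.

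**Theorem 5.** *Let $F$ satisfy $(\mathcal H3)$, with $\xi_p\sim cL_p^{-2\beta^*}$ for some $c>0$ and $\beta^*\geq 0$. Consider the fields satisfying $(\mathcal H1)$ whose marginal distribution agrees with $F$ in the upper tail. The set of their scaling indices is exactly $(-\infty,\beta^*]$. Each value $\beta$ is attained by an isotropic mixing field that satisfies $(\mathcal A1)$ with $\sigma(p)=L_p^\beta$.*

| Marginal tail of $X$ | $\xi_p$ as $p\to1$ | Largest index $\beta^*$ |
|---|---|---|
| Generalised Pareto, shape $\xi>0$ | $\xi$ | $0$ |
| Lognormal, log-variance $\tau^2$ | $\tau(2L_p)^{-1/2}$ | $1/4$ |
| Gamma | $L_p^{-1}$ | $1/2$ |
| Weibull, shape $k$ | $(kL_p)^{-1}$ | $1/2$ |
| $\ln u_p=\int_1^{L_p}x^{-2\gamma}dx$, $\gamma>0$ | $L_p^{-2\gamma}$ | $\gamma$ |

*Table 1. Largest scaling index at finite resolution. The last row shows that all three rates in Theorem 4 are attained.*

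## 4 Implications for radar precipitation data

All the confidence intervals for $\beta$ reported by Campbell et al. (2026) lie above $1/2$. By Theorem 4, a stationary rainfall model cannot have all three of the following properties:

1. finite resolution, however small $b$ may be;
2. no upper bound on rainfall;
3. a power law with $\beta>1/2$, for the perimeter ratio or a quantile of the LER, that persists as $p\to1$.

Rainfall tails are often reported to be heavy (Koutsoyiannis, 2004). If the tail is Pareto with index $\xi$, then $\varrho_p/(b\sqrt\xi)$ has the standard Rayleigh law. By (3), the median LER then exceeds $0.49\,b\sqrt\xi$ at every threshold in the Pareto range. In such a model, a decreasing power-law extrapolation of the LER must eventually fail.

This does not contradict the estimates over the observed thresholds. We have not tested $(\mathcal H1)$ on the data, and averaging over square pixels does not by itself imply it.

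## 5 Conclusion

At finite resolution, the marginal distribution sets an explicit and attainable limit on the localisation of extremes at every high threshold.

Two cases are left open. The proof of Theorem 1 uses the fact that $y\mapsto\|y\|^2/2$ maps Lebesgue measure on $\mathbb R^2$ to a multiple of Lebesgue measure on the half-line. We do not know whether an exact analogue holds in higher dimensions. Also, Theorem 3 shows sharpness within the class $(\mathcal H1)$. For fields smoothed by one prescribed kernel, the bounds may admit improvement.

---

# Supplementary Material

## A Proofs

Rescaling space, we take $b=1$ in the proofs of Theorems 1, 2 and 4. A real function $Y$ is called *semiconvex* if $Y+\|\cdot\|^2/2$ is convex. A *paraboloid* of height $m$ is a function $m-\|\cdot-z\|^2/2$.

**Lemma S.1.** *Let $Y$ be a stationary semiconvex field. There are stationary semiconvex fields $Y_k$ with $|Y_k|\le k$ such that, almost surely, on each compact set $Y_k=Y$ for all large $k$.*

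*Proof.* Let $Y_k$ be the supremum of the paraboloids of height at most $k$ that lie below $Y\vee(-k)$. Rational heights and centres give the same supremum, so $Y_k$ is measurable. The construction commutes with translations. The field $Y_k$ is semiconvex, $|Y_k|\le k$, and $Y_k\le Y\vee(-k)$.

If $z$ is a subgradient of $Y+\|\cdot\|^2/2$ at $s$, then
$$
Y(x)\ge Y(s)+\tfrac12\|s-z\|^2-\tfrac12\|x-z\|^2\qquad\text{for all }x,
$$
with equality at $x=s$. Subgradients are locally bounded, so these paraboloids have bounded heights as $s$ ranges over a compact set. The claim follows. ∎

### Proof of Theorem 1

The functions $H$ and $DH$ are bounded, and $DH(z)=0$ unless $|z_i|\le N$ for some $i$. For each $m$ and $i$, the set $\{y:|m-\|y-s_i\|^2/2|\le N\}$ has area at most $4\pi N$. Therefore
$$
Q'(m)=\frac1{2\pi}\int DH\big((m-\tfrac12\|y-s_i\|^2)_{i\le n}\big)\,dy \tag{S.1}
$$
is bounded and continuous.

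**Step 1: interpolation.** Suppose first that $H$ is smooth, that $Y$ is $C^1$, and that $Y$ and $\nabla Y$ are bounded by a constant. For $\theta\in[0,\pi/2]$ and $x,y\in\mathbb R^2$, put
$$
Z_i(\theta,x,y)=Y(x+s_i\sin\theta)-\tfrac12\|y-s_i\cos\theta\|^2,\qquad Z=(Z_1,\dots,Z_n).
$$
For a function $A$ of $(x,y)$, write $\langle A\rangle=(2\pi)^{-1}\int\mathbb E\,A(0,y)\,dy$. Define
$$
\Psi(\theta)=\langle DH(Z)\rangle .
$$
All integrands below are bounded and vanish for $y$ outside a fixed compact set. This justifies differentiation under $\langle\cdot\rangle$.

By (S.1), $\Psi(0)=\mathbb E\,Q'(Y(0))$. At $\theta=\pi/2$, polar coordinates with $t=\|y\|^2/2$ give
$$
\Psi(\pi/2)=\int_0^\infty\mathbb E\,DH\big((Y(s_i)-t)_{i\le n}\big)\,dt=\mathbb E\,H\big((Y(s_i))_{i\le n}\big).
$$
It remains to show that $\Psi'\ge0$.

**Step 2: integration by parts.** Let $\nabla Z_i\in\mathbb R^4$ be the gradient in $(x,y)$, and let $v_i=(s_i\cos\theta,\,s_i\sin\theta)\in\mathbb R^4$. Direct differentiation gives $\partial_\theta Z_i=v_i\cdot\nabla Z_i$. Write $H_i$ and $H_{ij}$ for the partial derivatives of $H$. Since $DH=\sum_jH_j$,
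$$
\Psi'(\theta)=\sum_{i,j}\big\langle H_{ij}(Z)\,v_i\cdot\nabla Z_i\big\rangle. \tag{S.2}
$$
Now $\langle\nabla[H_i(Z)]\rangle=0$ for each $i$. The $y$-components vanish because $H_i(Z)$ has compact support in $y$. The $x$-components vanish because, by stationarity, $\mathbb E\,H_i(Z)$ does not depend on $x$. Taking the scalar product with $v_i$ gives
$$
\sum_j\big\langle H_{ij}(Z)\,v_i\cdot\nabla Z_j\big\rangle=0 .
$$
Subtract these $n$ identities from (S.2) and use $H_{ij}=H_{ji}$. This yields
$$
\Psi'(\theta)=\sum_{i<j}\big\langle H_{ij}(Z)\,(v_i-v_j)\cdot(\nabla Z_i-\nabla Z_j)\big\rangle. \tag{S.3}
$$

**Step 3: the sign.** Let $V=Y+\|\cdot\|^2/2$ and $h=s_i-s_j$. At $x=0$,
$$
\begin{aligned}
(v_i-v_j)\cdot(\nabla Z_i-\nabla Z_j)&=\cos\theta\;h\cdot\{\nabla Y(s_i\sin\theta)-\nabla Y(s_j\sin\theta)\}+\sin\theta\cos\theta\,\|h\|^2\\
&=\cos\theta\;h\cdot\{\nabla V(s_i\sin\theta)-\nabla V(s_j\sin\theta)\}.
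\end{aligned}
$$
This is non-negative because $V$ is convex. Since $H_{ij}\ge0$ for $i\ne j$, (S.3) gives $\Psi'\ge0$.

**Step 4: removing the restrictions.** Convolve a general admissible $H$ with a smooth, compactly supported approximate identity. The resulting functions $H_\varepsilon$ are admissible, and $H_\varepsilon\to H$ and $DH_\varepsilon\to DH$ boundedly and pointwise. So (2) holds for $H$ and for $Y$ as in Step 1.

If $Y$ is only bounded, convolve it in space. This preserves stationarity and semiconvexity, produces a bounded gradient, and recovers $Y$ pointwise in the limit. For general $Y$, use Lemma S.1. Both limits pass through (2) because $H$ and $Q'$ are bounded and continuous. ∎

### Proof of Theorem 2

Let $\psi'$ be a continuous probability density with compact support, and let $\psi$ be its distribution function. The functions $\psi(\min_iz_i)$ and $-\psi(\max_iz_i)$ are admissible. For finite $K$, Theorem 1 therefore gives
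$$
\mathbb E\,\psi(\min_KY)\ge\mathbb E\,q_-(Y(0)),\qquad \mathbb E\,\psi(\max_KY)\le\mathbb E\,q_+(Y(0)), \tag{S.4}
$$
where
$$
q_-(m)=\frac1{2\pi}\int\psi'\big(m-\tfrac12\max_{s\in K}\|y-s\|^2\big)dy,\qquad q_+(m)=\frac1{2\pi}\int\psi'\big(m-\tfrac12\min_{s\in K}\|y-s\|^2\big)dy .
$$
For bounded $Y$, dominated convergence extends (S.4) to compact $K$. Lemma S.1 then extends each inequality to all $Y$, provided its function $q_\pm$ is bounded and continuous. Formulas (S.5) and (S.7) show that this is so in the cases we use.

**(i)** The function $y\mapsto\max_{s\in K}\|y-s\|$ has gradient of norm one almost everywhere. Its sublevel sets are the convex sets $\bigcap_{s\in K}B(s,r)$. The coarea formula and the substitution $t=m-r^2/2$ give
$$
q_-(m)=\int_{-\infty}^m\psi'(t)\,\kappa_K\big(\sqrt{2(m-t)}\big)\,dt. \tag{S.5}
$$
These convex sets are empty below the circumradius of $K$, reduce to a point at it, and vary continuously above it. So $\kappa_K$ is continuous on $(0,\infty)$. Let $\psi'$ concentrate at a level $t$ from the right. For every real $t$, we obtain
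$$
\mathbb P(\min_KY>t)\ge\mathbb E\big[\kappa_K\big(\sqrt{2(Y(0)-t)}\big);\,Y(0)>t\big]. \tag{S.6}
$$
Take $t=\ln u_p$. The choice $K=B(0,r)$ gives $\kappa_K(\rho)=(1-r/\rho)_+=\mathbb P(U\rho>r)$, which proves (3). For $K=\{0,s\}$, the lens has perimeter $4\rho\arccos(\|s\|/(2\rho)\wedge1)$, which proves (4).

**(iii)** For convex $K$, Steiner's formula gives
$$
q_+(m)=\frac{|K|}{2\pi}\psi'(m)+\int_{-\infty}^m\psi'(t)\Big\{1+\frac{\operatorname{per}(K)}{2\pi\sqrt{2(m-t)}}\Big\}dt. \tag{S.7}
$$
Near $\ln u_p$, the variable $Y(0)$ has the continuous density $t\mapsto e^tf(e^t)$. Hence $t\mapsto\mathbb E[\{2(Y(0)-t)\}^{-1/2};Y(0)>t]$ is continuous there too. Letting $\psi'$ concentrate at $\ln u_p$ from the left proves (6).

**(ii)** For a stationary planar random set $E$, the mean perimeter per unit area is
$$
\frac14\int_{\mathbb S^1}V_e\,de,\qquad V_e=\lim_{r\downarrow0}r^{-1}\,\mathbb P\{\mathbf 1_E(0)\ne\mathbf 1_E(re)\}
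$$
(Galerne, 2011). Apply this to $E=\{Y>t\}$ for any real $t$. Fix a direction $e$ and put $\eta(x)=Y(xe)-t$.

By stationarity, the set $\{\eta>0\}$ is almost surely either $\mathbb R$ or a union of bounded open intervals. If $N_e$ is the intensity of these intervals, then $V_e\le2N_e$.

On one such interval $(c,c')$, the function $2\eta(x)-(x-c)(c'-x)$ is convex and vanishes at both ends, so it is non-positive. Hence
$$
\int_c^{c'}\frac{dx}{\sqrt{2\eta(x)}}\ \ge\ \int_c^{c'}\frac{dx}{\sqrt{(x-c)(c'-x)}}=\pi,
$$
with equality only if $2\eta(x)=(x-c)(c'-x)$ throughout. Campbell's formula gives $\pi N_e\le\mathbb E[(2\eta(0))^{-1/2};\eta(0)>0]$. Integrating over $e$,
$$
2C_1^*(\{Y>t\})\le\mathbb E\big[\{2(Y(0)-t)\}^{-1/2};\,Y(0)>t\big]. \tag{S.8}
$$
At $t=\ln u_p$ this is (5), since $E_p$ and $\{Y>t\}$ differ by a null set.

Suppose that equality holds with a finite value. By Fubini's theorem, almost surely on $\{Y(0)>t\}$ and for almost every $e$, the interval containing $0$ is bounded and $\eta''=-1$ on it. Also $Y$ is almost surely differentiable at $0$, since it is stationary and differentiable almost everywhere.

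By continuity, $Y$ then coincides with $P(s)=Y(0)+s\cdot\nabla Y(0)-\|s\|^2/2$ on the disc $\{P\ge t\}$. The interior of this disc is the component of $\{Y>t\}$ that contains $0$. Stationarity gives the same conclusion at every rational point, and hence for every component. ∎

### Proof of Remark 1

Let $Y_k(s)$ be the supremum of $(\rho^2-\|s-z\|^2)_+/2$ over open discs in $\{X>u_p\}$ with centre $z$ and radius $\rho\le k$. Set $Y_k=0$ if there are none. This field is stationary and semiconvex, and $\{Y_k>0\}=\{X>u_p\}$. Apply (S.6) with $t=0$ and $K=B(0,r)$, and let $k\to\infty$ using monotone convergence. ∎

### Proof of Theorem 3

**Construction.** For later use, we let the cell width be a continuous non-decreasing function $w(m)\ge b$ of the height $m$. Choose $t_0\in[t_1,t^*)$ such that
$$
16\,\bar G(t_0)+2\ell^2g(t_0)/b^2\le\ln2 .
$$
This is possible because $\bar G(t)$ and $g(t)$ tend to $0$ as $t\uparrow t^*$.

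Let $\mu=-dg$ on $(t_0,t^*)$. For $t\ge t_0$, we have $\mu((t,\infty))=g(t)$ and $\int(m-t)_+\,\mu(dm)=\bar G(t)$. Put
$$
\lambda(dm)=\frac{\mu(dm)}{2\pi w(m)^2},\qquad r(m)=w(m)\sqrt{2(m-t_0)} .
$$
Start from a Poisson process of points $(z,m)$ with intensity $2\,dz\,\lambda(dm)$. As in Matérn's (1960) hard-core thinning, delete $(z,m)$ if the process has another point $(z',m')$ with $m'\ge m$ and $\|z-z'\|\le r(m)+r(m')+\ell$. Since $r$ is increasing, the survival probability $\nu(m)$ satisfies
$$
-\ln \nu(m)\le2\pi\int\{8r(m')^2+2\ell^2\}\,\lambda(dm')\le16\,\bar G(t_0)+2\ell^2g(t_0)/b^2\le\ln2 .
$$
Keep each survivor independently with probability $1/(2\nu(m))$. The retained points have intensity $dz\,\lambda(dm)$, and their discs $B(z,r(m))$ are more than $\ell$ apart. Define
$$
\ln X^\circ(s)=Y^\circ(s)=t_0\vee\sup_{(z,m)\text{ retained}}\Big\{m-\frac{\|s-z\|^2}{2w(m)^2}\Big\}.
$$
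Only finitely many discs meet any compact set, and the field has resolution $b$. It is stationary, isotropic and mixing, being an equivariant function of a marked Poisson process. For $t\ge t_0$,
$$
\mathbb P(Y^\circ(0)>t)=\int2\pi w(m)^2(m-t)_+\,\lambda(dm)=\bar G(t).
$$
This proves (i). The mean perimeter per unit area of $\{Y^\circ\ge t\}$, for $t>t_0$, is
$$
2C_1^*=\int_{(t,t^*)}\frac{\sqrt{2(m-t)}}{w(m)}\,\mu(dm). \tag{S.9}
$$

**Equality.** Take $w\equiv b$. Let $H$ be admissible and depend only on the values $z_i\vee t_0$, so that $Q=Q'=0$ on $(-\infty,t_0]$. If the sites are at mutual distances at most $\ell$, then at most one disc contains any of them. Campbell's formula and Fubini's theorem give
$$
\mathbb E\,H\big((Y^\circ(s_i))_i\big)=\int Q\,d\mu=\int_{t_0}^\infty Q'(t)g(t)\,dt=\mathbb E\,Q'(Y(0)). \tag{S.10}
$$
Let $\psi'$ be supported above $t_0$. The same computation applies to $\psi(\min_KY^\circ)$ and $\psi(\max_KY^\circ)$ when $\operatorname{diam}K\le\ell$, and to $\psi(\min_KY^\circ)$ for every connected compact $K$. Equality thus holds in (S.4), and it persists as $\psi'$ concentrates. Applying Fubini's theorem to (S.9) gives equality in (5). This proves (ii).

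For (iii), compose $H$ with the truncation of each coordinate to $[t_0+\varepsilon,N]$, mollify at scale $\varepsilon$, and subtract a constant. The result is admissible and depends only on the $z_i\vee t_0$. Compare (2) with (S.10), then let $\varepsilon\to0$ and $N\to\infty$. ∎

### Proof of Theorem 4

Write $t(L)=\ln u_p$ when $L=L_p$. It suffices to find $\delta,C>0$ such that, for all large $L$,
$$
\Delta:=t(L+\delta)-t(L)\le CL^{-2\beta}. \tag{S.11}
$$
Summing along $L_0,L_0+\delta,L_0+2\delta,\dots$ then gives the three rates. In every case $\ln u_p=o(L_p)$, so all moments are finite.

*First condition.* Take $\delta=1$. For $v\in[t(L),t(L+1)]$, the set $\{Y>v\}$ differs from $E_{G(v)}$ by a null set. Hence $C_1^*(\{Y>v\})\ge ce^{-L-1}L^\beta$. Integrating (S.8) over this interval gives
$$
2ce^{-L-1}L^\beta\,\Delta\le\sqrt{2\Delta}\;\mathbb P\big(Y(0)>t(L)\big)=\sqrt{2\Delta}\,e^{-L},
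$$
which implies (S.11).

*Second condition.* Put $r=cL^{-\beta}$. By (3),
$$
1-\alpha\ge\mathbb E(1-r/\varrho_p)_+\ge(1-\alpha/2)\,\mathbb P(\varrho_p>2r/\alpha).
$$
Define $\delta>0$ by $e^{-\delta}=(1-\alpha)/(1-\alpha/2)$. The last display says that $\bar G\big(t(L)+2r^2/\alpha^2\big)\le e^{-L-\delta}$. Hence $\Delta\le2r^2/\alpha^2$, which is (S.11). ∎

### Proof of Corollary 1

Put $t=\ln u_p$. Given $Y(0)>t$, the variable $(Y(0)-t)/\xi_p$ has density $g(t+x\xi_p)/g(t)$. This density is at most $1$ and tends to $e^{-x}$. Therefore $\varrho_p/(b\sqrt{\xi_p})$ converges in law to a standard Rayleigh variable $\rho$. The bound on the density also gives
$$
b\sqrt{\xi_p}\,\mathbb E\,\varrho_p^{-1}\to\mathbb E\,\rho^{-1}=\sqrt{\pi/2}.
$$
Now apply (3)–(5). For the LER,
$$
\mathbb E(1-r/\rho)_+=\int_r^\infty(x-r)e^{-x^2/2}dx=e^{-r^2/2}-\sqrt{2\pi}\,r\bar\Phi(r).
$$
For the tail correlation, the limit of the right side of (4) is $\mathbb P(\rho|\cos\Theta|>\|s\|/2)$, with $\Theta$ an independent uniform angle. This equals $2\bar\Phi(\|s\|/2)$ because $\rho\cos\Theta$ is standard normal. ∎

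### Proof of Theorem 5

Corollary 1 gives $\beta\le\beta^*$. Conversely, fix $\beta\le\beta^*$. Use the construction in the proof of Theorem 3, with $\ell=0$ and
$$
w(m)=b\{-\ln\bar G(m)\}^{\beta^*-\beta}.
$$
This function is non-decreasing, and it is at least $b$ because $\bar G(t_0)<e^{-1}$.

Put $t=\ln u_p$. Let $\mu_t$ be the image of $\mu/g(t)$, restricted to $(t,t^*)$, under $m\mapsto(m-t)/\xi_p$. It is a probability measure with mean $1$, and by $(\mathcal H3)$ it converges weakly to the unit exponential law. The identity function is therefore uniformly integrable under the measures $\mu_t$ as $p\to1$.

By Scheffé's lemma, $\bar G(t+x\xi_p)/\bar G(t)\to e^{-x}$. So the ratio $w(t)/w(t+x\xi_p)$, which is at most $1$, tends to $1$ locally uniformly in $x\ge0$. Set $\sigma(p)=1/\{w(t)\sqrt{\xi_p}\}$, which is asymptotic to a positive multiple of $L_p^\beta$. Then (S.9) gives
$$
\frac{2C_1^*(E_p)}{1-p}=\sigma(p)\int\sqrt{2x}\,\frac{w(t)}{w(t+x\xi_p)}\,\mu_t(dx)\sim\sqrt{\frac\pi2}\,\sigma(p).
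$$
Hence the scaling index is $\beta$.

It remains to check $(\mathcal A1)$. Given $0\in E_p$, the cell covering the origin has height $t+x\xi_p$, where $x$ has law $x\,\mu_t(dx)$. This law converges to that of a variable $\Gamma$ with density $xe^{-x}$. Given $x$, the origin is uniform in the excursion disc of this cell. After magnification by $\sigma(p)$, the radius of that disc is $\sqrt{2x}\,w(t+x\xi_p)/w(t)$.

Fix $A>0$. Retained pairs of cells are among the Poisson pairs, whose intensity is $4\,dz\,\lambda(dm)\,dz'\,\lambda(dm')$. Given $0\in E_p$, the expected number of other excursion discs meeting $B(0,A/\sigma(p))$ is therefore at most
$$
4\int_{(t,t^*)}\pi\Big\{\frac A{\sigma(p)}+w(m)\sqrt{2(m-t)}\Big\}^2\lambda(dm)\le4(A^2+2)(1-p).
$$
This tends to $0$. The magnified set and its closed complement thus converge jointly to a disc of radius $\sqrt{2\Gamma}$, with the origin uniform in it, and to the closed complement of that disc. Replacing $\sigma(p)$ by $L_p^\beta$ only rescales the limit. ∎

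## References

Adler, R. J. and Taylor, J. E. (2007). *Random Fields and Geometry*. Springer.

Alexander, R. (1985). Lipschitzian mappings and total mean curvature of polyhedral surfaces, I. *Trans. Amer. Math. Soc.* 288, 661–678.

Bezdek, K. and Connelly, R. (2002). Pushing disks apart: the Kneser–Poulsen conjecture in the plane. *J. Reine Angew. Math.* 553, 221–236.

Campbell, R., Di Bernardino, E. and Opitz, T. (2026). Analysis of spatial extreme events via excursion set geometry. arXiv:2611.39846.

Cheng, D., He, Z. and Shi, H. (2026). Distributions for the extent and mass of high excursion clusters of smooth Gaussian random fields. arXiv:2612.00704.

Corradini, M. and Strokorb, K. (2024). Stochastic ordering in multivariate extremes. *Extremes* 27. arXiv:2209.02039.

Cotsakis, R., Di Bernardino, E. and Opitz, T. (2024). On the spatial extent of extreme threshold exceedances. arXiv:2411.02399.

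Eldan, R. and Lee, J. R. (2018). Regularization under diffusion and anticoncentration of the information content. *Duke Math. J.* 167, 969–993.

Galerne, B. (2011). Computation of the perimeter of measurable sets via their covariogram. Applications to random sets. *Image Anal. Stereol.* 30, 39–51.

Koutsoyiannis, D. (2004). Statistics of extremes and estimation of extreme rainfall: II. Empirical investigation of long rainfall records. *Hydrol. Sci. J.* 49, 591–610.

Matérn, B. (1960). *Spatial Variation*. Meddelanden från Statens Skogsforskningsinstitut 49(5).

Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

Müller, A. and Scarsini, M. (2000). Some remarks on the supermodular order. *J. Multivariate Anal.* 73, 107–119.

Nourdin, I., Peccati, G. and Viens, F. (2014). Comparison inequalities on Wiener space. *Stochastic Process. Appl.* 124, 1566–1581.

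Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.* 41, 463–501.

Smith, R. L. (1990). Max-stable processes and spatial extremes. Unpublished manuscript.
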